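\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Kr}{\mathcal{K}_{r,s}}
\newcommand{\Ht}{\widetilde H}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of Structure Preservation in the Randomly Started\\
Hamiltonian Extended Krylov Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
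\maketitle

\begin{abstract}
A priori error bounds are derived for the approximation of $f(H)u$ by $J$-orthogonal
projection onto an extended Krylov subspace, where $H\in\R^{2n\times 2n}$ is a nonsingular
diagonalizable Hamiltonian matrix, $u$ is a Gaussian vector and the arithmetic is exact.
They cover the HEKS method and the Hamiltonian Lanczos method and make no assumption on the
Ritz values. If $H$ has no imaginary eigenvalues, the error for $\sign(H)u$ decays
geometrically with high probability. If $H$ is also normal, the bound on the relative
error does not depend on $n$. For symmetric $H$ we determine what is lost by preserving the
structure: with probability $1-\delta$, the error for $\sign(H)u$ is at most $n^{1/4}$ times
that of the best approximation from the subspace, up to a polynomial in the subspace
dimension, the condition number and $1/\delta$. The exponent $1/4$ is sharp for every
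subspace dimension from four on, even in comparison with the orthogonal projection method.
For worst-case starting vectors the error is unbounded.
\end{abstract}

\section{Introduction}
Consider a nonsingular matrix $H\in\R^{2n\times 2n}$ which is Hamiltonian, so that $J_nH$ is
symmetric for $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. For
$u\in\R^{2n}$ and integers $r\ge1$, $s\ge0$ put $\ell=r+s$ and
\[
\Kr=\spn\{H^{-2s}u,\ldots,H^{-1}u,u,Hu,\ldots,H^{2r-1}u\}.
\]
If the columns of $S\in\R^{2n\times2\ell}$ span $\Kr$ and $S^TJ_nS=J_\ell$, then
$S^+=J_\ell^TS^TJ_n$ is a left inverse of $S$ and $\Ht=S^+HS$ is Hamiltonian. Our subject is
the error
\begin{equation}\label{eq:err}
\err(f)=f(H)u-Sf(\Ht)S^+u,
\end{equation}
which does not depend on the choice of $S$. The Hamiltonian extended Krylov subspace (HEKS)
algorithm of Benner, Fa{\ss}bender and Senn \cite{BFS22} computes such an $S$ by short
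recurrences for $r\in\{s,s+1\}$. The Hamiltonian Lanczos method \cite{BF97} does so for
$s=0$. Projections of this kind are used in integrators for Hamiltonian systems, see, e.g.,
\cite{EK19,LC19}.

The unstructured counterpart is the extended Krylov subspace method (EKSM) \cite{DK98,KS10},
which uses an orthonormal basis $Q$ of $\Kr$ and returns $Qf(Q^THQ)Q^Tu$. In the experiments
of \cite{BFS22}, HEKS is about as accurate as EKSM. The first of them includes a symmetric
matrix $H=\diag(D,-D)$, a Gaussian vector $u$ and $f=\sign$. The outcome is remarkable. The
projector $SS^+$ is oblique, and for this $H$ the Ritz values (the eigenvalues of $\Ht$) can
lie anywhere, even on the imaginary axis where the sign function jumps. As pointed out in
\cite{BFS22}, the convergence theory of \cite{KS10} is not applicable. We therefore ask:
\emph{for a random starting vector, how much accuracy can be lost by projecting
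$J$-orthogonally instead of orthogonally?}

Our main result answers this for symmetric $H$ and $f=\sign$. At a fixed confidence level, and
up to factors polynomial in $\ell$ and in the condition number, the loss is at most
$n^{1/4}$ (Theorem \ref{thm:near}). This order is attained for every $\ell\ge2$ (Theorem
\ref{thm:sharp}). The upper bound comes from a convergence theorem for all diagonalizable
Hamiltonian matrices without imaginary eigenvalues (Theorem \ref{thm:sign}), in which no
factor depending on $n$ appears if $H$ is normal.

The closest earlier results concern orthogonal projection. Near-optimality of the Lanczos
approximation of matrix functions is studied in \cite{ACGMM24}. For Stieltjes functions of
Hermitian positive definite matrices it was proved by Schweitzer \cite{Sch25}, and Chen and
Persson \cite{CP26} found the optimal constant. These results rest on a positive spectral
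measure, which keeps the Ritz values away from the singularities of $f$. Here the measure is
signed or complex. For the two-sided Lanczos process, the genericity of breakdown is studied
in \cite{Jou92} and the influence of the left starting vector in \cite{Gre98}. We are not
aware of an earlier a priori bound for \eqref{eq:err} with indefinite $J_nH$ that is free of
assumptions on $S$ or $\Ht$. Note that $J_nH$ is indefinite whenever $\sign(H)$ exists.
Two of our tools are borrowed. The reduction of the error to shifted linear systems is
standard, see, e.g., \cite{CGMM22}. The idea of comparing a Gaussian polynomial with its
gradient along a random circle is taken from Kane \cite{Kan11,Kan14}.

Section \ref{sec:prelim} fixes the notation and collects basic facts. Section \ref{sec:idea}
presents the estimate on which the analysis rests. The results for the sign function are
stated in Section \ref{sec:sign}, and a bound for $\exp$ and $\cos$ follows in Section
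\ref{sec:exp}. Section \ref{sec:ex} contains the examples that give the lower bounds. The
longer proofs are carried out step by step in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
We write $J=J_n$ and use the Euclidean norm. The letter $C$ denotes absolute positive constants
whose value may change. Unless stated otherwise, we assume the following.
\begin{quote}
(A)\quad $H=X\diag(\lambda_1,\ldots,\lambda_{2n})X^{-1}$ is real, nonsingular and Hamiltonian,
$u$ has independent standard normal entries, $r\ge1$, $s\ge0$, and the set
$\Sigma=\{\lambda_1^2,\ldots,\lambda_{2n}^2\}$ has more than $\ell=r+s$ elements.
\end{quote}
The last condition only says that the method has not yet terminated. We normalize $\|X\|=1$,
take $X$ unitary if $H$ is normal, and put $K=\|X^{-1}\|$ and
\[
m=\begin{cases}\ell&\text{if $H$ is normal and has no imaginary eigenvalues},\\
n&\text{otherwise}.\end{cases}
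\]
Thus $m\ge\ell$. We use the complex spaces of Laurent polynomials and the linear functional
\[
V=\spn\{t^{-s},\ldots,t^{r-1}\},\qquad W=\spn\{t^{-s},\ldots,t^{r}\},\qquad
L(g)=u^TJHg(H^2)u.
\]
The following facts will be needed.
\begin{enumerate}
\item\label{it:sym} Since $H^TJ=-JH$, the matrix $JH^j$ is symmetric for odd $j$ and
skew-symmetric for even $j$. Hence the Gram matrix of $J$ on the vectors $H^{2j}u$ and
$H^{2j+1}u$, $-s\le j<r$, is
$\left[\begin{smallmatrix}0&G\\-G&0\end{smallmatrix}\right]$ with
$G=[L(t^{i+j})]_{i,j=-s}^{r-1}$. So $S$ exists if and only if $\det G\ne0$.

\item\label{it:det} Let $g$ be rational without zeros or poles on $\Sigma$, and let
$1\le k\le|\Sigma|$. Then $\det[L(gt^{i+j})]_{i,j=0}^{k-1}$ is a nonzero homogeneous polynomial
of degree $2k$ in $u$. Indeed, the eigenspaces of $H^2$ in $\C^{2n}$ are mutually orthogonal
for the nondegenerate symmetric form $x^TJHy$. Thus $L(g)=\sum_{\tau\in\Sigma}w_\tau g(\tau)$,
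and the weights $w_\tau$ can be prescribed by choosing $u\in\C^{2n}$. With exactly $k$ nonzero
weights, the determinant is a nonzero multiple of a squared Vandermonde determinant.

\item\label{it:phi} Consequently, almost surely $S$ exists and there is a unique real monic
polynomial $\chi$ of degree $\ell$ such that
\[
\varphi(t)=t^{-s}\chi(t)\in W\qquad\text{satisfies}\qquad L(\varphi q)=0\quad\text{for all }q\in V.
\]
For each fixed $z\notin\Sigma$, including $z=0$, we have $\chi(z)\ne0$ almost surely, because
otherwise the determinant in item \ref{it:det} with $g=t^{-2s}(t-z)$ and $k=\ell$ vanishes.

\item\label{it:int} The vector $\varphi(H^2)u$ is $J$-orthogonal to $\Kr$, so $S^+$ annihilates
it. Identify $H^{-2s}p(H)u$ with the polynomial $p$ of degree less than $2\ell$. Then $SS^+H$
acts on $\Kr$ as multiplication by $\lambda$ modulo $\chi(\lambda^2)$. Hence $\chi(\lambda^2)$
is the characteristic polynomial of $\Ht$, and $Sf(\Ht)S^+u=H^{-2s}p(H)u$, where $p$ is the
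Hermite interpolant of $\lambda^{2s}f(\lambda)$ at the Ritz values. This is the usual
interpolation argument, see \cite[Chapter 13]{Hig08}. In particular, if $\zeta\neq0$ is neither
an eigenvalue nor a Ritz value, then
\begin{equation}\label{eq:res}
(\zeta-H)^{-1}u-S(\zeta-\Ht)^{-1}S^+u=(\zeta-H)^{-1}\varphi(H^2)u/\varphi(\zeta^2).
\end{equation}

\item\label{it:normal} Let $H$ be normal without imaginary eigenvalues, and let $U$ be a real
orthonormal basis of its invariant subspace for the right half-plane. Then $U^TJU=0$, so
$[U~~J^TU]$ is orthogonal and symplectic. It transforms $H$ into a normal block triangular
Hamiltonian matrix, which must be block diagonal. This change of coordinates affects neither
the law of $u$ nor the norms of the errors. We may therefore assume
\begin{equation}\label{eq:normal}
H=\diag(A,-A^T),\qquad u=\begin{bmatrix}a\\b\end{bmatrix},\qquad L(g)=-2b^TAg(A^2)a.
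\end{equation}
If $H$ is symmetric, $A=D$ may be taken diagonal and positive.
\end{enumerate}

\section{Idea of the Analysis}\label{sec:idea}
An orthogonal polynomial for a positive measure minimizes a weighted $2$-norm. The function
$\varphi$ is in general only a saddle point of a quadratic form. We show that, for random $u$, it
nevertheless nearly minimizes a weighted \emph{$4$-norm}. Put $c=X^{-1}u$ and
\[
N(\psi)=\Big(\sum_{i=1}^{2n}|c_i|^2\,|\psi(\lambda_i^2)|^4\Big)^{1/4}.
\]
Almost surely this is a norm on $W$. For $z\notin\Sigma\cup\{0\}$ define
\[
E(z)=\min\{N(\psi):\psi\in W,\ \psi(z)=1\},\qquad Y(z)=\frac{N(\varphi)}{|\varphi(z)|\,E(z)}\in[1,\infty].
\]
So $Y(z)$ is the factor by which $\varphi/\varphi(z)$ misses the minimum. Further let
\[
\kappa_z=\frac{\max_i|\lambda_i/(\lambda_i^2-z)|}{\min_i|\lambda_i/(\lambda_i^2-z)|},\qquad
M=1200\,K\ell\sqrt m .
\]
In particular, $\kappa_0=\max_i|\lambda_i|/\min_i|\lambda_i|$.

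\begin{proposition}\label{prop:key}
Assume (A). For every fixed $z\in\C\setminus(\Sigma\cup\{0\})$ and every $T>0$,
\[
\Prob\big(Y(z)\ge T\kappa_zM\big)\le T^{-2/3}.
\]
In particular, $\Ex\,Y(z)^{1/2}\le4(\kappa_zM)^{1/2}$.
\end{proposition}
\begin{proof}
See Steps 1 and 2 of Appendix \ref{sec:app}.
\end{proof}

To return to the Euclidean norm we use the Cauchy--Schwarz inequality. For any function $g$ on
the spectrum,
\begin{equation}\label{eq:cs}
\|g(H)\psi(H^2)u\|\le\max_i|g(\lambda_i)|\;\|c\|^{1/2}N(\psi),\qquad
\|c\|^{1/2}N(\psi)\le K\|u\|\max_\Sigma|\psi| .
\end{equation}
For normal $H$ the factor $\|c\|^{1/2}$ is of order $n^{1/4}$. This is the source of the
exponent. By the second inequality, nothing is lost in comparison with uniform approximation
on the spectrum.

Proposition \ref{prop:key} also controls the Ritz values, because a badly placed zero of
$\varphi$ could be removed to give a much smaller competitor.

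\begin{lemma}\label{lem:zeros}
Assume (A) and let $H$ have spectral radius $1$. If $\tau_1,\ldots,\tau_k\notin\Sigma$ are among
the zeros of $\chi$, counted with multiplicity, then for $z\notin\Sigma\cup\{0\}$
\begin{equation}\label{eq:remove}
Y(z)\ge\prod_{j=1}^k\frac{\max(1,|z|)\,\dist(\tau_j,\Sigma)}{|z-\tau_j|}.
\end{equation}
For $\rho\ge2$, the probability that $\chi$ has a zero of modulus at least $\rho$ is at most
$(12\kappa_0M/\rho)^{2/3}$.
\end{lemma}
\begin{proof}
We may assume $\varphi(z)\ne0$. Multiply $\varphi(t)/\varphi(z)$ by
$\prod_j(z-\tau_j)/(t-\tau_j)$, and also by $(t/z)^k$ if $|z|>1$. The result lies in $W$ and
equals $1$ at $z$. Estimating the multiplier on $\Sigma$ gives \eqref{eq:remove}. A zero with
$|\tau|\ge\rho$ therefore forces $Y(\rho)\ge\rho(|\tau|/2)/(2|\tau|)=\rho/4$. Now apply
Proposition \ref{prop:key}, noting that $\kappa_z\le3\kappa_0$ for $|z|\ge2$.
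\end{proof}

For the sign function, \eqref{eq:remove} will be used with $k=2$. A single zero of $\chi$ on
the negative axis cannot be excluded. Two zeros close to the same point of that axis, however,
make $Y$ very large on a whole interval, and this is unlikely.

\section{Approximation of $\sign(H)u$}\label{sec:sign}
In this section $H$ has no imaginary eigenvalues, and
\[
\kappa=\frac{\max_i|\lambda_i|}{\min_i|\re\lambda_i|}.
\]
For symmetric $H$ this is the condition number. The matrix $\Ht$ can have imaginary eigenvalues
with positive probability, see Section \ref{sec:ex2}. We therefore define
$\sign(\Ht)=\sum_\theta\sign(\theta)P_\theta$, where $P_\theta$ are the spectral projectors of
$\Ht$. Here $\sign(\theta)$ is the sign of $\re\theta$ if $\re\theta\ne0$, and \emph{any} number
of modulus at most $1$ otherwise. The results hold for all these choices simultaneously. The
same convention is used for $Q^THQ$.

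The rate of convergence is governed by the deterministic quantity
\[
\varepsilon_{r,s}=\sup_{z<0}\ \min\Big\{\max_\Sigma|\psi|:\psi\in W,\ \psi(z)=1\Big\}.
\]

\begin{theorem}\label{thm:sign}
Assume (A), let $H$ have no imaginary eigenvalues, and let $0<\delta<1$. With probability at
least $1-\delta$,
\[
\|\err(\sign)\|\le\Big(\frac{2\kappa Km}{\delta}\Big)^{C}\varepsilon_{r,s}\,\|u\| .
\]
If $H$ is normal, the prefactor is $(2\kappa\ell/\delta)^C$ and does not depend on $n$.
\end{theorem}
\begin{proof}
See Steps 3--5 of Appendix \ref{sec:app}.
\end{proof}

Let us bound $\varepsilon_{r,s}$, scaling $H$ to spectral radius $1$. The compact set
$Z_\kappa=\{\lambda^2:\re\lambda\ge1/\kappa,\ |\lambda|\le2\}$ contains $\Sigma$, has connected
complement and is disjoint from the closed set $(-\infty,0]$. By Hilbert's lemniscate theorem
\cite[Section 5.5]{Ran95}, some polynomial $p$ satisfies $|p|>\max_{Z_\kappa}|p|$ on
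$(-\infty,0]$. Taking powers of $p$ shows that $\varepsilon_{r,s}$ decays geometrically in $r$,
with constants depending only on $\kappa$.

For symmetric $H$ the rates are explicit. Here $\Sigma\subset[\kappa^{-2},1]$, and the map
$t\mapsto\kappa t+(\kappa t)^{-1}+2$ sends this interval to $[4,(\kappa+1)^2/\kappa]$ and the
negative axis into $(-\infty,0]$. Chebyshev polynomials in this variable, and in $t$ itself, give
\begin{equation}\label{eq:rates}
\varepsilon_{r,s}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2\min(r,s)},\qquad
\varepsilon_{r,0}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{r}.
\end{equation}
Thus, for symmetric $H$ of any size, HEKS attains a relative error $\epsilon<1$ with probability
$1-\delta$ for $\ell=O(\sqrt\kappa\log(2\kappa/(\delta\epsilon)))$. The corresponding bound for
the Hamiltonian Lanczos method has $\kappa$ in place of $\sqrt\kappa$.

Next we compare with the best approximation from the subspace for the vector $u$ at hand.

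\begin{theorem}\label{thm:near}
Assume (A), let $H$ be symmetric, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
\|\err(\sign)\|\le\Big(\frac{2\kappa\ell}{\delta}\Big)^{C}n^{1/4}\min_{x\in\Kr}\|\sign(H)u-x\| .
\]
\end{theorem}
\begin{proof}
See Step 6 of Appendix \ref{sec:app}.
\end{proof}

In particular, the bound holds with the EKSM error in place of the minimum. Even in that weaker
form its exponent cannot be lowered.

\begin{theorem}\label{thm:sharp}
Fix $r\ge1$ and $s\ge0$ with $\ell\ge2$, and fix $0<\delta<1$. There are $c_1>0$ and, for
arbitrarily large $n$, symmetric Hamiltonian matrices $H\in\R^{2n\times2n}$ with $\kappa\le2$
and $|\Sigma|=\ell+1$ such that, for standard Gaussian $u$, with probability at least $1-\delta$,
\[
\|\err(\sign)\|>c_1n^{1/4}\,\|\sign(H)u-Q\sign(Q^THQ)Q^Tu\| .
\]
\end{theorem}
\begin{proof}
The matrices are constructed and analyzed in Section \ref{sec:ex1}.
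\end{proof}

\begin{remark}
Replacing $\delta$ by $\delta/(2\ell^2)$ shows that Theorems \ref{thm:sign} and \ref{thm:near}
hold, with a larger $C$, for all steps of one run simultaneously.
\end{remark}

\begin{remark}
A prescribed unit vector $y$ can be treated by two runs, since
$\sign(H)y=\sign(H)(u+y)-\sign(H)u$. The law of $u+y$ has a density with second moment $e$ with
respect to the law of $u$. Hence $u+y$ lies in the exceptional set of Theorem \ref{thm:sign}
with probability at most $\sqrt{e\delta}$. The resulting error bound has $2\|u\|+1$ in place of
$\|u\|$.
\end{remark}

\section{Approximation of $\exp(H)u$ and $\cos(H)u$}\label{sec:exp}
For the other two functions tested in \cite{BFS22} the danger comes from large Ritz values.
Imaginary eigenvalues of $H$ are allowed here.

\begin{theorem}\label{thm:exp}
Assume (A), let $\varrho$ be the spectral radius of $H$, and let $f$ be analytic in a
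neighborhood of the disc $|\lambda|\le R$, where $R\ge3\varrho$. With probability at least
$1-\delta-(48\kappa_0M\varrho^2/R^2)^{2/3}$, all Ritz values have modulus less than $R/2$ and
\[
\|\err(f)\|\le\frac{CK\kappa_0M}{\delta^2}\Big(\frac{\varrho}{R}\Big)^{2r}\max_{|\zeta|=R}|f(\zeta)|\;\|u\| .
\]
\end{theorem}
\begin{proof}
Scale so that $\varrho=1$. By Lemma \ref{lem:zeros} we may assume that all zeros of $\chi$ have
modulus less than $R^2/4$. Then $F(z)=N(\varphi)z^r/\varphi(z)$ is analytic for $|z|\ge R^2/4$,
including at infinity. The competitor $(t/z)^r$ gives $|F(z)|\le Y(z)N(t^r)$. By Proposition
\ref{prop:key} and Markov's inequality, the mean of $Y^{1/2}$ over $|z|=R^2/2$ is at most
$4(3\kappa_0M)^{1/2}/\delta$, except with probability $\delta$. Since $|F|^{1/2}$ is subharmonic,
the Poisson formula bounds it on $|z|=R^2$ by three times its mean over $|z|=R^2/2$. Hence
\[
N(\varphi)/|\varphi(\zeta^2)|\le C\kappa_0M\delta^{-2}R^{-2r}N(t^r)\qquad\text{for }|\zeta|=R.
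\]
Multiply \eqref{eq:res} by $f(\zeta)/(2\pi i)$, integrate over this circle and use \eqref{eq:cs}.
\end{proof}

For $f\in\{\exp,\cos\}$ and $R=2r\ge3\varrho$, the rate is $(e\varrho/(2r))^{2r}$. It involves
only $r$, in agreement with the observation in \cite{BFS22} that the steps with $H^{-1}$
contribute little for these functions. If $H$ is normal without imaginary eigenvalues and
$s\le r$, the additional failure probability is at most $C(\kappa_0\varrho^2)^{2/3}r^{-1/3}$.

\section{Examples}\label{sec:ex}
The first two examples use the following formula. If $\chi$ has zeros
$\tau_1,\ldots,\tau_\ell\notin(-\infty,0]$, then $\sign(\lambda)=\lambda(\lambda^2)^{-1/2}$ near
all Ritz values. Item \ref{it:int} of Section \ref{sec:prelim} then gives $\err(\sign)=e(H)u$ with
\begin{equation}\label{eq:dd}
e(\lambda)=\lambda\,\varphi(\lambda^2)\,g[\tau_1,\ldots,\tau_\ell,\lambda^2],\qquad g(t)=t^{s-1/2},
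\end{equation}
where the brackets denote a divided difference. We also use that, for $\ell+1$ distinct nodes
$x_k$, the numbers $d_k=\prod_{j\ne k}(x_k-x_j)^{-1}$ are, up to a common factor, the only
weights that annihilate all polynomials of degree less than $\ell$. For monic $h$ of degree
$\ell$ they satisfy $\sum_kd_kh(x_k)=1$. This device is used for positive measures in
\cite[Section 3]{CP26}.

\subsection{Example 1: the factor $n^{1/4}$ is attained}\label{sec:ex1}
We prove Theorem \ref{thm:sharp}. Let $\mu$ be a large integer, $\eta=\mu^{-1/4}$ and
$n=2\mu+\ell-1$. Take the $\ell+1$ nodes
\[
x_\pm=\pm\eta,\qquad x_j=j\quad(1\le j\le\ell-1),\qquad\text{and put}\qquad t_k=1+\eta x_k .
\]
Let $H=\diag(D,-D)$, where the diagonal matrix $D$ has each entry $\sqrt{t_\pm}$ repeated $\mu$
times and each $\sqrt{t_j}$ once. Then $\kappa\to1$. All limits are taken as $\mu\to\infty$.

\emph{The $J$-orthogonal projection.} By \eqref{eq:normal},
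$L(t^{-2s}p)=\sum_kv_kp(t_k)$ with $v_k=-2t_k^{1/2-2s}\sum a_ib_i$, where the last sum runs over
the $i$ with $D_{ii}^2=t_k$. Write $\chi(1+\eta x)=\eta^\ell h(x)$ with $h$ monic. The
orthogonality relations give
\[
h(x_k)=\gamma\,d_k/v_k,\qquad\gamma=\Big(\sum_kd_k^2/v_k\Big)^{-1}.
\]
The numbers $\eta d_\pm$ and $d_j$ have finite nonzero limits. By the central limit theorem,
the vector $(\eta^2v_+,\eta^2v_-,v_1,\ldots,v_{\ell-1})$ converges in law to a vector with a
density. Since $d_\pm^2/v_\pm=(\eta d_\pm)^2/(\eta^2v_\pm)$, each of
\[
\gamma,\qquad h(x_\pm)/\eta=\gamma\,(\eta d_\pm)/(\eta^2v_\pm),\qquad h(x_j)
\]
converges in law to a limit which is almost surely finite and nonzero.

In the table of divided differences of $h$ at $x_-,x_+,x_1,\ldots,x_{\ell-1}$, the only small
denominator is $x_+-x_-=2\eta$, and $h[x_-,x_+]$ is bounded in probability. So the coefficients
and the zeros of $h$ are bounded in probability, and all $\tau_j$ tend to $1$ in probability.
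Thus \eqref{eq:dd} applies with probability tending to one, and its divided difference tends to
$\binom{s-1/2}{\ell}\ne0$. The component of $u$ in the eigenspace of $H^2$ for $t_+$ has norm
$(\sqrt2+o(1))\eta^{-2}$. Therefore
\begin{equation}\label{eq:low}
\|\err(\sign)\|\ge\Big(\sqrt2\,\Big|\binom{s-1/2}{\ell}\Big|+o(1)\Big)\,\eta^{\ell-1}\,|h(x_+)/\eta|,
\end{equation}
where $o(1)$ tends to zero in probability.

\emph{The orthogonal projection.} The eigenvalues $\theta_1,\ldots,\theta_{2\ell}$ of $Q^THQ$
are the zeros of the monic polynomial $q$ of degree $2\ell$ that minimizes $\|H^{-2s}q(H)u\|$.
The argument of item \ref{it:int} shows that the EKSM error is $e_0(H)u$ with
\[
e_0(\lambda)=\lambda^{-2s}q(\lambda)\,f_0[\theta_1,\ldots,\theta_{2\ell},\lambda],\qquad
f_0(\lambda)=\lambda^{2s}\sign(\lambda).
\]
For large $\mu$, $q$ is an orthogonal polynomial for a positive measure on
$[-2,2]\setminus[-\frac12,\frac12]$. So its zeros are simple and lie in $[-2,2]$, and at most
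one lies in $[-\frac12,\frac12]$. If $\lambda$ is an eigenvalue, nodes of different sign in the
divided difference are hence at least $\frac12$ apart. On nodes of one sign $f_0$ is a fixed
polynomial. Ordering the nodes and using the recursion for divided differences, we find that
$|f_0[\theta_1,\ldots,\theta_{2\ell},\lambda]|$ is bounded in terms of $\ell$.

Now compare $q$ with $\prod_{k\ne1}(\lambda^2-t_k)$. This monic polynomial of degree $2\ell$
vanishes on the spectrum, except at the two simple eigenvalues $\pm\sqrt{t_1}$, where it is
$O(\eta^\ell)$. Thus the EKSM error divided by $\eta^\ell$ is bounded in probability. Together
with \eqref{eq:low} and $\eta^{-1}=\mu^{1/4}$ this proves Theorem \ref{thm:sharp}.

\subsection{Example 2: no bound holds for all starting vectors}\label{sec:ex2}
Let $H=\diag(D,-D)$ with $D$ positive diagonal, let $2\le\ell<|\Sigma|$, and take as nodes any
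distinct $t_0,\ldots,t_\ell\in\Sigma$. Let $\chi$ be any real monic polynomial of degree $\ell$
without zeros on $\Sigma$. For each $k$ choose one index $i$ with $D_{ii}^2=t_k$, put $a_i=1$,
and choose $b_i$ such that $v_k=\gamma d_k/\chi(t_k)$, with $v_k$ defined as above. All other
entries of $u$ are zero, and $\gamma\ne0$ is so small that $\|b\|\le1$.

A polynomial of degree at most $\ell$ is orthogonal, for the weights $v_k$, to all polynomials of
degree less than $\ell$ exactly if it is a multiple of $\chi$. Hence $\det G\ne0$, and
$\chi(\lambda^2)$ is the characteristic polynomial of $\Ht$. A simple negative zero of $\chi$
persists under perturbation of $u$, so imaginary Ritz values occur with positive probability.

Now give $\chi$ the zeros $-1\pm i\eta$ and $\ell-2$ fixed distinct positive zeros outside
$\Sigma$. Since $t^{s-1/2}$ jumps across the negative axis, the divided difference in
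\eqref{eq:dd} is of exact order $1/\eta$ as $\eta\to0$. The values $\varphi(t_k)$ have nonzero
limits. Thus $\|\err(\sign)\|/\|u\|$ is unbounded for this fixed $H$, whereas the EKSM error
never exceeds $2\|u\|$.

\subsection{Example 3: imaginary eigenvalues}
The factor $\sqrt n$ in Proposition \ref{prop:key} is needed for normal matrices with imaginary
eigenvalues. Let $H=\left[\begin{smallmatrix}0&D\\-D&0\end{smallmatrix}\right]$ with
$D=\diag(I_{4\mu},-2I_\mu)$, and let $r=1$, $s=0$. Then $L(g)=-\xi_1g(-1)+2\xi_2g(-4)$, where
$\xi_1,\xi_2$ are independent chi-squared variables with $8\mu$ and $2\mu$ degrees of freedom.
Hence
\[
\frac{\varphi(-1)}{\varphi(2)}=\frac{L(-1-t)}{L(2-t)}=\frac{6\xi_2}{12\xi_2-3\xi_1}.
\]
The denominator has mean zero and standard deviation of order $\sqrt\mu$. Comparison with
$\psi=1$ shows that $Y(2)$ is at least of order $\sqrt n$ in probability.

\section{Concluding Remarks}
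For symmetric Hamiltonian matrices and Gaussian starting vectors, preserving the structure in
the approximation of $\sign(H)u$ costs at most a factor $n^{1/4}$, up to polynomial factors in
$\ell$, $\kappa$ and $1/\delta$, and it can cost that much. The bounds obtained from
\eqref{eq:rates} do not involve $n$ at all. This gives a qualitative explanation of the behavior
reported in \cite{BFS22} for that setting. Our polynomial factors are crude, see
\eqref{eq:master}, and are too large to predict the errors at the subspace sizes used there.
Their true order, the effect of rounding errors and an analogue of Theorem \ref{thm:near} for
nonsymmetric $H$ are not settled here.

\appendix
\section{Derivation of the Error Bounds}\label{sec:app}
Steps 1 and 2 prove Proposition \ref{prop:key}, Steps 3--5 prove Theorem \ref{thm:sign}, and
Step 6 proves Theorem \ref{thm:near}.

\subsection{Step 1: The gradient of a Gaussian polynomial}
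The next lemma is a variant of Kane's strong anticoncentration inequality \cite{Kan14}. The
proof combines his rotation argument with the classical proof of Kolmogorov's weak type
inequality.

\begin{lemma}\label{lem:kane}
Let $\Delta\ne0$ be a homogeneous polynomial of degree $k\ge1$ with complex coefficients, and let
$u$ be a real standard Gaussian vector. Then
$\Prob(\|\nabla\Delta(u)\|\ge T|\Delta(u)|)\le20k/T$ for all $T>0$.
\end{lemma}
\begin{proof}
Let $F$ be rational with $\re F\ge0$ in the unit disc and $F(0)\ge0$. The function $F/(F+T)$ is
bounded by $1$ in the disc. Its real part is nonnegative, and is at least $\frac12$ where
$|F|\ge T$. By the mean value property, $|F|\ge T$ holds on a fraction at most $2F(0)/T$ of the
unit circle.

Let $v$ be an independent copy of $u$ and $u_\theta=u\cos\theta+v\sin\theta$. Almost surely
$e^{ik\theta}\Delta(u_\theta)$ is a nonzero polynomial of degree at most $k$ in
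$\xi=e^{2i\theta}$. Denote its zeros by $\xi_1,\ldots,\xi_k\in\C\cup\{\infty\}$. The logarithmic
derivative of $\Delta(u_\theta)$ with respect to $\theta$ equals $i(F_2(\bar\xi)-F_1(\xi))$, where
\[
F_1(\xi)=\sum_{|\xi_j|\ge1}\frac{1+\xi/\xi_j}{1-\xi/\xi_j},\qquad
F_2(\xi)=\sum_{|\xi_j|<1}\frac{1+\xi_j\xi}{1-\xi_j\xi}.
\]
Both functions have nonnegative real part in the disc, and $F_1(0)+F_2(0)=k$. So the logarithmic
derivative has modulus at least $T$ for a fraction at most $4k/T$ of all $\theta$. For each
$\theta$ the pair $(u_\theta,du_\theta/d\theta)$ has the law of $(u,v)$. Hence
\[
\Prob\big(|v^T\nabla\Delta(u)|\ge T|\Delta(u)|\big)\le4k/T .
\]
The real or the imaginary part of $\nabla\Delta(u)$ has norm at least $\|\nabla\Delta(u)\|/\sqrt2$.
Given $u$, we therefore have $|v^T\nabla\Delta(u)|\ge0.4\,\|\nabla\Delta(u)\|$ with probability at
least $\frac12$. The probability in the lemma is thus at most $2\cdot4k/(0.4\,T)$.
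\end{proof}

\subsection{Step 2: Near-minimality in the norm $N$}
Fix $z\notin\Sigma\cup\{0\}$. Put $B=H(H^2-z)^{-1}$ and $p=\varphi/\varphi(z)$, and consider on
$W$ the symmetric bilinear form
\[
[\psi_1,\psi_2]=L\Big(\frac{\psi_1\psi_2}{t-z}\Big)=u^TJB\,\psi_1(H^2)\psi_2(H^2)u .
\]
The elements of $W$ that vanish at $z$ form the space $W_0=(t-z)V$, and $[p,W_0]=0$ by item
\ref{it:phi}. Therefore
\begin{equation}\label{eq:sigma}
\sigma:=[p,p]=[p,\psi]\qquad\text{for all }\psi\in W\text{ with }\psi(z)=1 .
\end{equation}
We bound $|\sigma|$ from below and from above.

\emph{Lower bound.} Let $\Delta_0$ be the Gram determinant of the form on the basis $(t-z)t^j$ of
$W_0$, and let $\Delta_1$ be the one on this basis extended by the constant $1$. By item
\ref{it:det}, they are nonzero homogeneous polynomials in $u$ of degrees $2\ell$ and $2\ell+2$.
Since $p-1\in W_0$, we have $\sigma=\Delta_1/\Delta_0$. The derivatives of $p$ with respect to the
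entries of $u$ lie in $W_0$, so they do not contribute to the derivatives of $[p,p]$. As
$JBp(H^2)^2$ is symmetric, it follows that $\nabla\sigma=2JBp(H^2)^2u$. Thus
\begin{equation}\label{eq:lower}
2\|Bp(H^2)^2u\|\le Z|\sigma|,\qquad
Z=\frac{\|\nabla\Delta_0\|}{|\Delta_0|}+\frac{\|\nabla\Delta_1\|}{|\Delta_1|}.
\end{equation}
Lemma \ref{lem:kane} gives $\Prob(Z\ge T)\le40(4\ell+2)/T\le240\ell/T$.

\emph{Upper bound.} Let $\Gamma$ be the smallest number such that
\[
|L(g)|\le\Gamma\|Hg(H^2)u\|\qquad\text{for all }g\in\spn\{t^j/(t-z):-2s\le j\le2r\}.
\]
Always $\Gamma\le\|u\|$, so $\Ex\Gamma^2\le2n$. In the situation of \eqref{eq:normal}, the vectors
$Ag(A^2)a$ fill a subspace of $\C^n$ of dimension at most $2\ell+1$ which does not depend on $b$.
If $\Pi$ is the orthogonal projector onto it, then
$|L(g)|\le2\|\Pi b\|\,\|Ag(A^2)a\|$. Hence $\Gamma\le2\|\Pi b\|$ and $\Ex\Gamma^2\le4(2\ell+1)$.
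In both cases $\Ex\Gamma^2\le12m$.

Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme moduli of the eigenvalues of $B$. From
\eqref{eq:sigma}, \eqref{eq:lower} and the Cauchy--Schwarz inequality,
\[
\frac{2\beta_{\min}}{K}N(p)^2\le2\|Bp(H^2)^2u\|\le Z\Gamma\,\|Bp(H^2)\psi(H^2)u\|
\le Z\Gamma\beta_{\max}N(p)N(\psi).
\]
This holds for all $\psi$ in \eqref{eq:sigma} at once, so $Y(z)\le K\kappa_zZ\Gamma/2$. Each of
the events $Z\ge480\ell T^{2/3}$ and $\Gamma\ge\sqrt{24m}\,T^{1/3}$ has probability at most
$T^{-2/3}/2$. Outside them $Y(z)<T\kappa_zM$. Integrating this tail bound gives the bound on
$\Ex\,Y(z)^{1/2}$. Hence Proposition \ref{prop:key} holds.

\subsection{Step 3: Ritz values near the imaginary axis}
From now on $H$ has no imaginary eigenvalues and is scaled such that
$1/\kappa\le|\re\lambda_i|\le|\lambda_i|\le1$. We parametrize a sector around the imaginary axis by
\[
\zeta=\pm ie^w,\qquad z=\zeta^2=-e^{2w},\qquad w=x+i\beta,\qquad|\beta|\le1/(8\kappa).
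\]
If $|\zeta|\le2$, then $|\lambda_i-\zeta|\ge1/\kappa-1/(4\kappa)$. Otherwise
$|\lambda_i-\zeta|\ge|\zeta|-1$. In both cases
\begin{equation}\label{eq:geom}
\frac{1+|\zeta|}{4\kappa}\le|\lambda_i-\zeta|\le1+|\zeta|,\qquad
\dist(z,\Sigma)\ge\frac{(1+|\zeta|)^2}{16\kappa^2},\qquad\kappa_z\le16\kappa^3 .
\end{equation}
Put
\[
M_1=16\kappa^3M,\qquad\alpha=\frac{c_0\delta^3}{(\kappa^4M_1)^2},\qquad
\Omega=\{w:|\im w|\le4\alpha\},\qquad\Phi(w)=\varphi(-e^{2w}),
\]
with a small absolute constant $c_0\le1$. Then $\alpha\le1/(512\kappa^2\ell)$, and
\eqref{eq:geom} holds on $\Omega$.

Let $\mathcal B$ be the event that some closed disc of radius $4\alpha$ with real center $x_0$
contains two zeros $w_1,w_2$ of $\Phi$, counted with multiplicity. Suppose that $\mathcal B$
occurs. Let $x$ be real with $|x-x_0|\le\alpha$, and put $z=-e^{2x}$, $\tau_j=-e^{2w_j}$. Then
$|w_j-x|\le5\alpha$, and so
\[
|z-\tau_j|\le11\alpha|z|,\qquad\dist(\tau_j,\Sigma)\ge\max(1,|z|)/(32\kappa^2).
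\]
By \eqref{eq:remove}, $Y(-e^{2x})\ge(352\,\alpha\kappa^2e^{-2|x|})^{-2}$ for all $x$ in an
interval of length $2\alpha$. Fubini's theorem and Proposition \ref{prop:key} yield
\[
2\alpha\,\Prob(\mathcal B)\le\int_\R\big(352^2\alpha^2\kappa^4M_1e^{-4|x|}\big)^{2/3}dx
\le C\alpha^{4/3}(\kappa^4M_1)^{2/3}.
\]
So $\Prob(\mathcal B)\le\delta$ for a suitable $c_0$. The nonreal zeros of $\Phi$ come in
conjugate pairs. Using also Lemma \ref{lem:zeros} and item \ref{it:phi}, we obtain the following
with probability at least $1-2\delta$.
\begin{quote}
(Z)\quad The zeros of $\Phi$ in $\Omega$ are real, simple and more than $8\alpha$ apart. All zeros
of $\chi$ are nonzero and have modulus less than $\rho=12\kappa M\delta^{-3/2}$.
\end{quote}

\subsection{Step 4: Integrals of $1/\varphi$}
Let $E_*=\sup_{z<0}E(z)\le N(1)$. We first show that
\begin{equation}\label{eq:harnack}
E(-e^{2w})\le2E_*\qquad\text{for }w\in\Omega .
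\end{equation}
Let $z=-e^{2w}$, $z_0=-e^{2x}$ and $d=\dist(z_0,\Sigma)$, and let $\psi$ attain $E(z_0)$. Every
zero $\tau$ of the polynomial $t^s\psi$ satisfies $|\tau-z_0|\ge d/2$, since otherwise
$\psi(t)(z_0-\tau)/(t-\tau)$ would be a competitor of smaller norm. By \eqref{eq:geom},
$|z-z_0|\le8\alpha|z_0|\le128\alpha\kappa^2d\le d/(4\ell)$. As $|z|=|z_0|$, we get
$|\psi(z)|\ge(1-1/(2\ell))^\ell\ge\frac12$. This proves \eqref{eq:harnack}.

Now consider
\[
F(w)=\frac{N(\varphi)}{\Phi(w)\cosh w},\qquad I=\iint_\Omega|F|^{1/2}\,dx\,d\beta .
\]
On $\Omega$ we have $\frac12\cosh x\le|\cosh w|\le\cosh x$, so $|F(w)|\le4E_*Y(-e^{2w})/\cosh x$.
Apply Proposition \ref{prop:key} and Markov's inequality to the integral of $(Y/\cosh x)^{1/2}$
over $\Omega$. With probability at least $1-\delta$,
\begin{equation}\label{eq:I}
I\le C\alpha(M_1E_*)^{1/2}/\delta .
\end{equation}

Assume (Z) and \eqref{eq:I}. Let $\mathcal C$ consist of the two lines $\im w=\pm2\alpha$ and the
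circles of radius $2\alpha$ around the real zeros of $\Phi$. The disc of radius $\alpha$ around
any point of $\mathcal C$ lies in $\Omega$ and contains no zero of $\Phi$. By subharmonicity,
$|F|^{1/2}$ at the center is at most its mean over that disc.

On each line this gives $\sup|F|^{1/2}\le I/(\pi\alpha^2)$ and
$\int|F|^{1/2}dx\le2I/(\pi\alpha)$. On the $j$th circle it gives
$\sup|F|^{1/2}\le I_j/(\pi\alpha^2)$, where $I_j$ is the integral of $|F|^{1/2}$ over the
concentric disc of radius $3\alpha$. These discs are disjoint, so $\sum_jI_j^2\le I^2$. Altogether,
\begin{equation}\label{eq:contour}
\int_{\mathcal C}|F(w)|\,|dw|\le\frac{CI^2}{\alpha^3}\le\frac{CM_1E_*}{\alpha\delta^2}.
\end{equation}

\subsection{Step 5: The error for the sign function}
If the matrix $A$ has no imaginary eigenvalues, then
$\sign(A)=\frac2\pi\int_0^\infty A(A^2+y^2)^{-1}dy$, see \cite[Chapter 5]{Hig08}. By (Z) this
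applies to $e^{-i\beta}H$ and $e^{-i\beta}\Ht$ for $\beta=\pm2\alpha$, and it gives
\[
\sign(e^{-i\beta}A)=\frac2\pi\int_{\im w=\beta}e^wA(A^2+e^{2w})^{-1}dw,\qquad A\in\{H,\Ht\}.
\]
These two rotations do not change the sign of an eigenvalue of $H$ or of a nonimaginary
eigenvalue of $\Ht$. They move an imaginary eigenvalue of $\Ht$ into opposite half-planes. Hence
$\sign(H)=\sign(e^{\pm2i\alpha}H)$ and
\begin{equation}\label{eq:split}
\sign(\Ht)=\tfrac12\sign(e^{2i\alpha}\Ht)+\tfrac12\sign(e^{-2i\alpha}\Ht)
+\sum_{\re\theta=0}\sign(\theta)P_\theta .
\end{equation}

Adding \eqref{eq:res} for $\zeta$ and $-\zeta$, we find for $\beta=\pm2\alpha$
\[
\sign(H)u-S\sign(e^{-i\beta}\Ht)S^+u
=\frac2\pi\int_{\im w=\beta}e^wH(H^2+e^{2w})^{-1}\frac{\varphi(H^2)u}{\Phi(w)}\,dw .
\]
We have $|\zeta|/(1+|\zeta|)^2\le1/(2|\cosh w|)$. By \eqref{eq:cs} and \eqref{eq:geom}, the
integrand therefore has norm at most $8\kappa^2\|c\|^{1/2}|F(w)|$.

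An imaginary Ritz value has the form $\theta=\pm ie^{w_j}$ with a real zero $w_j$ of $\Phi$. The
image of the circle $|w-w_j|=2\alpha$ under $\zeta=\pm ie^w$ encloses no other Ritz value and no
eigenvalue of $H$. So \eqref{eq:res} gives
\[
SP_\theta S^+u=-\frac1{2\pi i}\oint_{|w-w_j|=2\alpha}\zeta(\zeta-H)^{-1}\frac{\varphi(H^2)u}{\Phi(w)}\,dw .
\]
Here the integrand has norm at most $2\kappa(1+|\zeta|)\|c\|^{1/2}|F(w)|$, and
$|\zeta|\le2\sqrt\rho$.

Combine these bounds with \eqref{eq:split} and \eqref{eq:contour}, and insert the values of
$\alpha$, $\rho$ and $M_1$. With probability at least $1-3\delta$,
\begin{equation}\label{eq:master}
\|\err(\sign)\|\le\frac{C\kappa^2\sqrt\rho\,M_1}{\alpha\delta^2}\,\|c\|^{1/2}E_*
\le C\kappa^{20}M^4\delta^{-6}\,\|c\|^{1/2}E_* .
\end{equation}
By \eqref{eq:cs}, $\|c\|^{1/2}E_*\le K\varepsilon_{r,s}\|u\|$. After replacing $\delta$ by
$\delta/3$, Theorem \ref{thm:sign} follows.

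\subsection{Step 6: Comparison with the best approximation}
Let $H=\diag(D,-D)$ as in \eqref{eq:normal}, with $D=\diag(\lambda_1,\ldots,\lambda_n)$ and
$t_i=\lambda_i^2\in[\kappa^{-2},1]$. Let $d_*=\min_{x\in\Kr}\|\sign(H)u-x\|$. We bound $E_*$ by
$d_*$. Introduce the almost surely positive weights and the inner product
\[
\omega_i=(a_i^{-2}+b_i^{-2})^{-1},\qquad\langle p,q\rangle_\omega=\sum_{i=1}^n\omega_ip(t_i)q(t_i).
\]
The best approximation has the error $e(H)u$ with
$e(\lambda)=\sign(\lambda)-q_0(\lambda^2)-\lambda q_1(\lambda^2)$ and real $q_0,q_1\in V$. By the
Cauchy--Schwarz inequality,
\[
a_i^2e(\lambda_i)^2+b_i^2e(-\lambda_i)^2\ge\omega_i\big(e(\lambda_i)-e(-\lambda_i)\big)^2
=4\lambda_i^2\omega_i\big(t_i^{-1/2}-q_1(t_i)\big)^2 .
\]
Let $P\in W$ be real with $\langle P,P\rangle_\omega=1$ and $\langle P,V\rangle_\omega=0$. Then
\begin{equation}\label{eq:dstar}
d_*\ge(2/\kappa)\,|\langle t^{-1/2},P\rangle_\omega| .
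\end{equation}

\emph{The values of $P$ on the negative axis.} The polynomial $t^sP$ is an orthogonal polynomial
of degree $\ell$ for a positive measure, so its zeros $\tau_j$ lie in $[\kappa^{-2},1]$. Thus
$P(-y)$ has constant sign for $y>0$, and
\[
h(y):=1/|P(-y)|=\mathrm{const}\cdot y^s\prod_{j=1}^\ell(y+\tau_j)^{-1}.
\]
Since $(P(t)-P(-y))/(t+y)\in V$, we have
\[
P(-y)\,\langle(t+y)^{-1},P\rangle_\omega=\langle P/(t+y),P\rangle_\omega\ge1/(1+y).
\]
As in the positive definite theory \cite{Sch25,CP26}, there is hence no cancellation in the
representation $t^{-1/2}=\frac1\pi\int_0^\infty y^{-1/2}(t+y)^{-1}dy$, and
\begin{equation}\label{eq:stieltjes}
|\langle t^{-1/2},P\rangle_\omega|\ge\frac1\pi\int_0^\infty\frac{h(y)}{\sqrt y\,(1+y)}\,dy .
\end{equation}
We have $yh'(y)/h(y)=s-\sum_jy/(y+\tau_j)\ge-\ell$, and this is negative for $y\ge\ell$ because
$s\le\ell-1$. For $y\le y_0=1/(\ell\kappa^2)$ we have $h(y)\le(1+1/\ell)^\ell h(y_0)$. So some
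$y_*\in[y_0,\ell]$ satisfies $h(y_*)\ge\frac13\sup h$, and $h\ge\frac19\sup h$ on
$[y_*,(1+1/\ell)y_*]$. Restricting the integral in \eqref{eq:stieltjes} to this interval shows
that it is at least $\sup h/(C\kappa\ell^{3/2})$. With \eqref{eq:dstar} and the competitors
$P/P(-y)$ we obtain
\begin{equation}\label{eq:Estar}
E_*\le N(P)\sup h\le C\kappa^2\ell^{3/2}N(P)\,d_* .
\end{equation}

\emph{The norm of $P$.} Let $\Pi$ be the orthogonal projector of $\R^n$ onto the space of vectors
$(\psi(t_i))_i$ with real $\psi\in W$. It is deterministic, $\sum_i\Pi_{ii}=\ell+1$, and
$P(t_i)^2\le\Pi_{ii}\Lambda$ with $\Lambda=\sum_jP(t_j)^2$. Put $\nu_i=(a_i^2+b_i^2)^{1/2}$. By
Markov's inequality, with probability at least $1-\delta$,
\[
N(P)^2=\Big(\sum_i\nu_i^2P(t_i)^4\Big)^{1/2}\le\sum_i\nu_iP(t_i)^2
\le\Lambda\sum_i\nu_i\Pi_{ii}\le\frac{\sqrt2\,(\ell+1)}{\delta}\,\Lambda .
\]
Let $\epsilon=\delta/(4(\ell+1))$, and call $i$ small if $\min(|a_i|,|b_i|)<\epsilon$. Each index
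is small with probability at most $2\epsilon$. So, with probability at least $1-\delta$, the sum
of $\Pi_{ii}$ over the small indices is at most $\frac12$. The other indices then carry at least
half of $\Lambda$ and have $\omega_i\ge\epsilon^2/2$. Hence
$1=\langle P,P\rangle_\omega\ge\epsilon^2\Lambda/4$, and $N(P)\le C(\ell/\delta)^{3/2}$.

Finally, $\|c\|^{1/2}=\|u\|^{1/2}\le(2n/\delta)^{1/4}$ with probability at least $1-\delta$.
Insert these bounds and \eqref{eq:Estar} into \eqref{eq:master}, where now $M=1200\,\ell^{3/2}$.
The total failure probability is at most $6\delta$. After replacing $\delta$ by $\delta/6$,
Theorem \ref{thm:near} follows.

\end{document}
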